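# Oracle Complexity of Joint Chance Constraints: A Linearly Convergent Method for Nondegenerate Gaussian and High-Reliability Student-t Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs with a joint chance constraint on $m$ random right-hand sides. The joint distribution function is accessed through an inexact oracle for its value and gradient. We write the constraint as a composition with an exponential inner mapping and linearize the outer function. Started at a strictly feasible point, the resulting method stays feasible and approaches the global optimal value at a linear rate, down to a prescribed tolerance.

For a nondegenerate Gaussian law with one- or two-sided rows, and any reliability $p\ge0.8$, relative accuracy $\varepsilon$ in cost and risk takes $O\big(\sigma^{-1}\sqrt{\log(m/(\sigma\varepsilon))}\,\log(1/\varepsilon)\big)$ oracle calls. Here $\sigma^2$ is the smallest conditional variance of a standardized component given the others. The bound does not depend on $p$, the number of variables or the deterministic data. A similar bound, with a larger logarithmic factor, holds for Student-t laws with $\nu\ge2$ degrees of freedom once $p$ exceeds a threshold depending only on $\nu$. In the Gaussian case, for small $\varepsilon$ and sufficiently many rows, the factor $\sigma^{-1}$ is optimal up to logarithms among deterministic methods that learn the correlations only by calling the oracle at trial decisions.

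**Keywords:** Chance constraints, Composite optimization, Oracle complexity, Linear convergence

## 1 Introduction

In reservoir management and other planning problems under uncertainty, many random inequalities must hold together with high probability. Evaluating that probability and its gradient requires high-dimensional integration. The number of evaluations is therefore a natural measure of a solver's cost.

We consider the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad F(h(x))\ge p,\qquad F(y):=\mathbb P(\xi\le y).\tag{P}$$

Here $X\subset\mathbb R^n$ and $f$ are convex, $h:X\to\mathbb R^m$ has concave components, and $\xi$ is Gaussian or Student-t.

Van Ackooij, Chu, de Oliveira and Pérez-Aros [1], building on [2], write $F$ as a copula composed with its marginals and linearize only the copula. On instances with $n=672$ and $m=96$, their method needs between 19 and 39 oracle calls at every tested reliability level. They expect its advantage to grow with $m$. Their theory shows that cluster points are critical, but gives no rate. This leaves a basic question: can a model that is separable across rows solve (P) globally with a number of calls that hardly depends on the size of the problem?

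General convex optimization does not answer it. The feasible set of (P) is convex [3, 4], so cutting-plane methods converge linearly, but they use a number of calls proportional to the dimension [5]. The usual bounds for level bundle methods, which are applied to (P) in [6], are polynomial in $1/\varepsilon$ and involve Lipschitz constants and diameters. Fábián [7] proves convergence of an inner approximation scheme for Gaussian probability maximization, whose speed is explained in terms of the conditioning of the objective. Euclidean conditioning can be arbitrarily poor here, even for independent components, because rows with ample slack contribute almost no curvature.

We answer the question by changing the inner mapping. The marginals are replaced by exponentials in the Gaussian case and by negative powers in the Student-t case. Write $\alpha=1-p$, and let $\sigma$ be the nondegeneracy parameter of Assumption 1. Our contributions are the following.

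- **Gaussian laws.** For $p\ge0.8$, and given a start with risk at most $(1-\varepsilon)\alpha$, we compute an $\varepsilon$-solution (Definition 2) with
$$\Big\lceil\frac2\sigma\Big(1+\frac{\sqrt{2\log(50m^2/(\sigma^2\varepsilon))}}{\Phi^{-1}(p)}\Big)\log\frac1\varepsilon\Big\rceil$$
calls to an oracle of inverse-polynomial precision (Theorem 8). For fixed $\sigma$, the dimension enters only through $\sqrt{\log m}$.
- **Student-t laws.** For $\nu\ge2$ and $p\ge p_\nu$, the same scheme needs $O_\nu\big(\sigma^{-1}\log(m/(\sigma\varepsilon\alpha))\log(1/\varepsilon)\big)$ calls (Theorem 9). The threshold $p_\nu$ is independent of $m$ and of the correlations. It is conservative and excludes the Student-t levels tested in [1].
- **A lower bound.** For small $\varepsilon$, there are Gaussian instances with $m\le1/\sigma$ on which every deterministic method in our oracle model needs $\sigma^{-1}$ calls, up to a logarithmic factor (Theorem 10).

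Several ingredients have precedents. Successive inner approximation goes back to [8], and separable exponential surrogates underlie iterative scaling [9]. Linear rates are derived from comparable upper and lower models in [10, 11]. Our main task is to produce such models for $F$ with almost no loss in $m$. This requires a curvature estimate of the kind studied in [12]. The closest one we know, due to Hosle, Kolesnikov and Livshyts [13], concerns symmetric sets and has dimension-dependent constants. Like them, we exploit nested sets. The lower bound adapts the resisting oracles of [14, 15] to Gaussian distribution functions with known marginals.

Section 2 fixes the model. Section 3 presents the method and analyzes it under four conditions. Section 4 verifies these conditions and proves the complexity bounds, and Section 5 concludes.

**Notation and Terminology.** Vector inequalities, minima and scalar functions act componentwise. The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th unit vector. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For $a>0$, let

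$$E_a(s):=\frac{1-e^{-as}}{a}.$$

This function is increasing, concave and at most $1/a$. The *$a$-mean* of $z^0$ and $z^1$ with weight $\theta\in[0,1]$ is the point $z^\theta$ given by $e^{-az^\theta}=(1-\theta)e^{-az^0}+\theta e^{-az^1}$. It is at most the arithmetic mean with the same weight.

## 2 Main Definitions, Assumptions, and Oracle Model

Locations and scales can be absorbed into $h$, so we standardize $\xi$.

**Assumption 1** *Let $p\in[0.8,1)$, $\alpha=1-p$ and $\varepsilon\in(0,1/4]$.*

*A.1 $X$ is convex and compact, $f$ is convex and continuous, and each $h_i$ is concave and continuous.*

*A.2 $\xi=\zeta/S$, where $\zeta$ is centered Gaussian with unit variances. Either $S=1$ (Gaussian case), or $S=\sqrt{\chi^2_\nu/\nu}$ is independent of $\zeta$ and $\nu\ge2$ (Student-t case).*

*A.3 Some rows may form disjoint pairs $\{i,i'\}$ with $\zeta_{i'}=-\zeta_i$; for an unpaired row, put $i'=i$. A number $\sigma\in(0,1]$ is known such that*
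$$\sigma_i^2:=\operatorname{Var}\big(\zeta_i\mid \zeta_j,\ j\notin\{i,i'\}\big)\ge\sigma^2\quad\text{for all }i.$$

*A.4 A point $x^0\in X$ with $F(h(x^0))\ge p+\varepsilon\alpha$ is given.*

Pairs encode the two-sided constraints of [1]. One may take $\sigma^2$ to be the least eigenvalue of the correlation matrix after one row of each pair is removed. Thus $\sigma$ depends on the correlation structure and may shrink as a model grows. For cumulative sums of i.i.d. inflows over $H$ periods, $\sigma^2=1/(2H)$ is admissible for any number of independent reservoirs. Remark 2 shows how to do without a known $x^0$.

**Definition 1** (Oracle) At a decision $x$, an *$\eta$-oracle* returns $(\tilde F,g)$ with $|\tilde F-F(h(x))|\le\eta$ and $|g_i-\partial_iF(h(x))|\le\eta$ for $i=1,\dots,m$.

**Definition 2** (Approximate solution) Let $v_\varepsilon$ be the optimal value of (P) at level $p+\varepsilon\alpha$. A point $x\in X$ is an *$\varepsilon$-solution* if
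$$F(h(x))\ge p\quad\text{and}\quad f(x)-v_\varepsilon\le\varepsilon\,(f(x^0)-v_\varepsilon).$$

Let $\rho(r)=\mathbb E[S\phi(Sr)]$ be the marginal density of $\xi_i$, and let $t>0$ be its $p$-quantile. Feasibility implies $h(x)\ge t\mathbf 1$. As in [1], we add these convex constraints to $X$.

Let $\bar\zeta_i$ be the conditional mean corresponding to A.3. For $y>0$, define

$$B_i(y):=\{\xi_j\le y_j\ \ \forall j\notin\{i,i'\}\},\qquad q_i(r;y):=\mathbb E\Big[1_{B_i(y)}\frac S{\sigma_i}\phi\Big(\frac{Sr-\bar\zeta_i}{\sigma_i}\Big)\Big].$$

**Lemma 1** *Let $y>0$, $Y>0$ and $\hat y=\min\{y,Y\mathbf 1\}$.*

*i) We have $F(y+se_i)-F(y)\ge\int_0^sq_i(y_i+r;y)\,dr$ for all $s$, with equality if $s>-y_i$. Moreover, $F$ is $C^1$ on the positive orthant and $0\le\partial_iF(y)=q_i(y_i;y)\le\rho(y_i)$.*

*ii) We have $0\le F(y)-F(\hat y)\le m\,\mathbb P(\xi_1>Y)$ and $|\partial_iF(y)-\partial_iF(\hat y)|\le m\rho(Y)/\sigma$.*

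*Proof* The function $q_i(\cdot\,;y)$ is the density of $\xi_i$ on the event $B_i(y)$, so it is at most $\rho$. A paired row adds only the restriction $\xi_i\ge-y_{i'}$. This has no effect on the increment when $s>-y_i$, and otherwise can only reduce the loss of probability. The partial derivatives are continuous by dominated convergence. This proves i).

The first claim in ii) is a union bound. If $y_i>Y$, both derivatives lie in $[0,\rho(Y)]$. If $y_i\le Y$, use $B_i(y)\setminus B_i(\hat y)\subset\bigcup_j\{\zeta_j>SY\}$ to bound their difference by
$$\frac{m}{\sigma\sqrt{2\pi}}\,\mathbb E[S\bar\Phi(SY)]\le\frac m\sigma\,\mathbb E[S\phi(SY)].\qquad\square$$

## 3 A Method with Separable Exponential Models

Put $\tau(z)=z$ in the Gaussian case and $\tau(z)=e^z$ in the Student-t case. For a cap $Y>t$, define

$$\Psi(z):=F(\tau(z)),\qquad z(x):=\tau^{-1}\big(\min\{h(x),Y\mathbf 1\}\big).$$

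Let $z_-=\tau^{-1}(t)$, $z_+=\tau^{-1}(Y)$ and $W=z_+-z_-$. The components of $z(\cdot)$ are concave and at most $z_+$. Also, $\Psi(z)\ge p$ implies $z\ge z_-\mathbf 1$.

---

**Algorithm 1** Exponential linearization

1. Input: $x^0$, parameters $Y,\ell,\delta,\eta$, and a number of iterations $N$. Set $L=2\ell$.
2. **For** $k=0,\dots,N-1$:
   - Call the $\eta$-oracle at $x^k$ to obtain $(\tilde F,g)$.
   - Set $z^k=z(x^k)$, $w_i=\tau'(z_i^k)g_i+2\delta$, and
   $$M_k(z):=\tilde F+\sum_{i=1}^m w_iE_L(z_i-z_i^k)-m\delta(W+2).$$
   - Let $x^{k+1}$ solve
   $$\min_{x\in X}f(x)\quad\text{s.t.}\quad M_k(z(x))\ge p.\tag{MP}$$
3. **Return** $x^N$.

---

**Remark 1** (Comments on the algorithm.)

(i) We can write $p-\Psi(z(x))=g_0(G(x))$ with $G(x)=e^{-Lz(x)}$ and $g_0(u)=p-\Psi(-L^{-1}\log u)$. Up to the error margins, $p-M_k$ is the linearization of $g_0$, as in [1]. This inner mapping has enough curvature to make a proximal term unnecessary.

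(ii) Under the conditions below the weights are positive, so (MP) is convex. For linear data it is an exponential-cone program. It involves no integration, and we assume it is solved exactly.

### 3.1 Convergence Analysis

**Assumption 2** *There is $a>0$ with $\ell\ge\max\{a,1\}$ such that the following hold.*

*B.1 If $\Psi(z),\Psi(z')\ge2p-1$, then $\Psi(\frac{z+z'}2)\ge\frac12(\Psi(z)+\Psi(z'))$. If $\Psi(z),\Psi(z')\ge p$, then*
$$\Psi(z')\le\Psi(z)+\sum_i\partial_i\Psi(z)\,E_a(z_i'-z_i).\tag{1}$$

*B.2 For all $i$ and $y>0$, the function $\tilde q_i(r):=\tau'(r)q_i(\tau(r);y)$ satisfies $|\tilde q_i'|\le\ell(\tilde q_i+\delta)$ on $\mathbb R$.*

*B.3 $\eta+m\,\mathbb P(\xi_1>Y)\le\delta$ and $\tau'(z_+)\big(\eta+m\rho(Y)/\sigma\big)\le\delta$.*

*B.4 $m\delta\,\big[L(W+4)+3e^{aW}\big]\le a\varepsilon\alpha$.*

Inequality (1) bounds $\Psi$ from above by a separable function. The next lemma gives a bound of the same form from the other side.

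**Lemma 2** *Suppose that B.1 and B.2 hold. Let $z,z'\le z_+\mathbf 1$ and $\Psi(z)\ge p$. If*
$$\Psi(z)+\sum_i(\partial_i\Psi(z)+\delta)\,E_L(z_i'-z_i)-m\delta W\ge p,\tag{2}$$
*then $\Psi(z')\ge p$.*

*Proof* Take $y=\tau(z)$ in B.2. Then $\log(\tilde q_i+\delta)$ is $\ell$-Lipschitz. With $Q_i=\partial_i\Psi(z)+\delta$, this gives
$$Q_ie^{-\ell|r|}-\delta\le\tilde q_i(z_i+r)\le Q_ie^{\ell|r|}.$$
Integrate the left bound for $s\ge0$ and the right bound for $s<0$. Lemma 1 i) then yields
$$\Delta_i(s):=\Psi(z+se_i)-\Psi(z)\ge Q_iE_\ell(s)-\delta\max\{s,0\}.$$

Put $d=2(z'-z)$, $z^\uparrow=z+\max\{d,0\}$ and $z^\downarrow=z+\min\{d,0\}$. The events gained by raising one threshold at a time are disjoint. The event lost by lowering several thresholds is the union of the individual losses. Hence
$$\Psi(z^\uparrow)\ge\Psi(z)+\sum_{d_i>0}\Delta_i(d_i),\qquad \Psi(z^\downarrow)\ge\Psi(z)+\sum_{d_i<0}\Delta_i(d_i).$$
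Since $\frac12E_\ell(2s)=E_L(s)$ and $d_i\le2W$, condition (2) gives $\frac12(\Psi(z^\uparrow)+\Psi(z^\downarrow))\ge p$. Both values are at most $1$, so both are at least $2p-1$. The midpoint of $z^\uparrow$ and $z^\downarrow$ is $z'$, and B.1 completes the proof. □

**Proposition 3** (Contraction.) *Suppose that Assumptions 1 and 2 hold, and let $\lambda=a/L$. Then every master problem has a solution, every iterate is feasible for (P), and*
$$f(x^{k+1})-v_\varepsilon\le(1-\lambda)\,(f(x^k)-v_\varepsilon).$$
*In particular, $x^N$ is an $\varepsilon$-solution for $N\ge\lambda^{-1}\log(1/\varepsilon)$.*

*Proof* Let $x^*$ attain $v_\varepsilon$ and put $z^*=z(x^*)$. Condition B.4 implies $\delta\le\varepsilon\alpha$. By Lemma 1 ii) and B.3,
$$\Psi(z^0)\ge p,\qquad \Psi(z^*)\ge p+\varepsilon\alpha-\delta\ge p.\tag{3}$$
Assume inductively that $\Psi(z^k)\ge p$. Lemma 1 ii) and B.3 also give
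$$|\tilde F-\Psi(z^k)|\le\delta,\qquad \partial_i\Psi(z^k)+\delta\le w_i\le\partial_i\Psi(z^k)+3\delta.$$
Since $E_L\le1/2$, the model $M_k(z')$ is at most the left side of (2) with $z=z^k$. By Lemma 2, every point feasible for (MP) satisfies $F(h(x))\ge\Psi(z(x))\ge p$.

We now show that $\bar x=(1-\lambda)x^k+\lambda x^*$ is feasible for (MP). Concavity gives $z(\bar x)-z^k\ge\lambda(z^*-z^k)$. The two models are linked by the identity
$$E_L(\lambda s)=\lambda E_a(s).$$
Furthermore, $E_a(z_i^*-z_i^k)\ge-e^{aW}/a$. Using (1), then (3), then B.4, we obtain
$$\begin{aligned}
M_k(z(\bar x))&\ge\Psi(z^k)-m\delta(W+3)+\lambda\sum_iw_iE_a(z_i^*-z_i^k)\\
&\ge(1-\lambda)\Psi(z^k)+\lambda\Psi(z^*)-m\delta(W+3)-3m\delta e^{aW}/L\\
&\ge p+\lambda\varepsilon\alpha-m\delta(W+4)-3m\delta e^{aW}/L\ \ge\ p.
\end{aligned}$$
Thus (MP) has a nonempty compact feasible set, and $f(x^{k+1})\le f(\bar x)\le(1-\lambda)f(x^k)+\lambda v_\varepsilon$. □

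**Remark 2** (Initialization.) The proof uses the starting and comparison points only through (3). Suppose that level $p+\varepsilon\alpha$ is attained at some $x^*$ but no $x^0$ is known. Choose the parameters for $\varepsilon/2$ and put $\bar s=\varepsilon\alpha/m$.

Apply the method to minimize $s$ over $(x,s)\in X\times[-\bar s,W]$. Use the concave mapping $\min\{z(x)+s\mathbf 1,z_+\mathbf 1\}$, and call the oracle at the corresponding shifted thresholds. Any $(x,W)$ is a valid start. Since $\partial_i\Psi\le1/2$, the point $(x^*,-\bar s)$ is a valid comparison point. After $\lceil\lambda^{-1}\log(1+W/\bar s)\rceil$ calls we have $s\le0$, hence $\Psi(z(x))\ge p$. The main run can start there with the same parameters.

## 4 Oracle Complexity

### 4.1 Dimension-Free Curvature

We use three classical facts.

- **Ehrhard's inequality** [16]. If $\Gamma$ is a nondegenerate Gaussian distribution function, then $\Phi^{-1}\circ\Gamma$ is concave.
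- **Localization** [17, Lemma 2.5]. Let two lower semicontinuous integrable functions on $\mathbb R^m$ have positive integrals. Then there are $b,c\in\mathbb R^m$ and an affine function $A\ge0$ on $[0,1]$ such that both functions have positive integrals along $s\mapsto(1-s)b+sc$ with respect to $A(s)^{m-1}ds$.
- **The inverse Mills ratio** [18]. The function $J=\phi/\Phi$ is convex, and $-1<J'<0$.

In the next two statements, $\Gamma$ is the distribution function of $N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$.

**Lemma 4** *Let $\kappa>1$ and $\mu>0$ satisfy $\mu\le s+\kappa J(s)$ for all $s\in\mathbb R$. If $y^0\le y^1$, their $\mu$-mean $y^\theta$ satisfies*
$$\Gamma(y^\theta)^{1-\kappa}\le(1-\theta)\Gamma(y^0)^{1-\kappa}+\theta\,\Gamma(y^1)^{1-\kappa}.$$

*Proof* Choose unit vectors $n_i\in\mathbb R^m$ with Gram matrix $\Sigma$. Then $\Gamma(y^\theta)$ is the standard Gaussian measure of $K_\theta=\{v:\langle n_i,v\rangle\le y_i^\theta\ \forall i\}$, and $K_0\subset K_\theta\subset K_1$.

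*Step 1: reduction to a segment.* Suppose the inequality fails. Then there are $0<c_j<\Gamma(y^j)/\Gamma(y^\theta)$, for $j=0,1$, with $(1-\theta)c_0^{1-\kappa}+\theta c_1^{1-\kappa}<1$. Apply localization to the functions $(1_{\operatorname{int}K_j}-c_j1_{K_\theta})e^{-\|v\|^2/2}$. We obtain a measure $Q$ on a segment with $Q(K_j)>c_jQ(K_\theta)$. In particular $Q(K_0)>0$, and
$$(1-\theta)Q(K_0)^{1-\kappa}+\theta Q(K_1)^{1-\kappa}<Q(K_\theta)^{1-\kappa}.\tag{4}$$
The segment is not a point, since the three masses would then coincide. In arclength, $Q$ has density $e^{-V}$, with $V$ smooth and $V''\ge1$ in the interior.

*Step 2: an interval inside $K_\theta$.* Let $K_j$ meet the segment in $[l_j,b_j]$. Let $b_\theta$ be the $\mu$-mean of $b_0,b_1$, and let $-l_\theta$ be the $\mu$-mean of $-l_0,-l_1$. On the segment, row $i$ reads $c+\beta s\le y_i$ with $|\beta|\le1$. If $\beta\ge0$, concavity of $u\mapsto u^\beta$ gives
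$$e^{-\mu y_i^\theta}\le e^{-\mu c}\big[(1-\theta)e^{-\mu\beta b_0}+\theta e^{-\mu\beta b_1}\big]\le e^{-\mu(c+\beta b_\theta)}.$$
So the row holds for all $s\le b_\theta$. The case $\beta<0$ is symmetric. Hence $Q(K_\theta)\ge P(\theta):=Q([l_\theta,b_\theta])$.

*Step 3: the one-dimensional inequality.* The function $P$ is positive and continuous on $[0,1]$. On $(0,1)$ we have $P'=P_b+P_l$, where
$$P_b=e^{-V(b_\theta)}b_\theta'\ge0,\qquad P_l=-e^{-V(l_\theta)}l_\theta'\ge0.$$
A fixed endpoint contributes zero, and a moving endpoint lies in the interior of the segment. If $b=b_\theta$ moves, then $V''\ge1$ gives
$$P\le e^{-V(b)}\int_0^\infty e^{V'(b)r-r^2/2}\,dr=\frac{e^{-V(b)}}{J(V'(b))}.$$
Since $b''=\mu(b')^2$, it follows that
$$P_b'=e^{-V(b)}(b')^2\,(\mu-V'(b))\le\kappa\, e^{-V(b)}(b')^2J(V'(b))\le\kappa P_b^2/P.$$
By reflection, $P_l'\le\kappa P_l^2/P$. Thus $PP''\le\kappa(P')^2$, which means that $P^{1-\kappa}$ is convex. This contradicts (4). □

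**Proposition 5** *If $\vartheta:=\Phi^{-1}(\Gamma(y))>0$, then*
$$-\nabla^2\Gamma(y)\succeq\vartheta\operatorname{Diag}\nabla\Gamma(y).$$

*Proof* Put $\kappa=-1/J'(\vartheta)>1$ and $\mu=\vartheta+\kappa J(\vartheta)$. The convex function $s+\kappa J(s)$ is minimized at $\vartheta$, so Lemma 4 applies. Write $D(d)=-d^\top\nabla^2\Gamma(y)d$.

First let $d\ge0$, and consider the curve $y(s)=y-\mu^{-1}\log(\mathbf 1-\mu sd)$ near $s=0$. It is nondecreasing, and $e^{-\mu y(s)}$ is affine in $s$. Hence $\Gamma(y(s))^{1-\kappa}$ is convex. Differentiating twice at $0$ gives
$$\mu\sum_i\partial_i\Gamma(y)d_i^2\le D(d)+\kappa\,\frac{\langle\nabla\Gamma(y),d\rangle^2}{\Phi(\vartheta)}.$$
Ehrhard's inequality gives $\langle\nabla\Gamma(y),d\rangle^2\le\phi(\vartheta)D(d)/\vartheta$. The right side is therefore at most
$$\big(1+\kappa J(\vartheta)/\vartheta\big)D(d)=\mu D(d)/\vartheta.$$
This proves the claim for $d\ge0$. The mixed second derivatives of a distribution function are nonnegative, so $D(d)\ge D(|d|)$ for every $d$. The general case follows. □

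The constant is sharp, since equality holds for $m=1$.

In the Student-t case, $\log S$ has density $\omega(s)\propto\exp(\nu s-\nu e^{2s}/2)$. Define
$$\chi(s):=2\int_0^\infty e^{-3r}\frac{\omega(s+r)}{\omega(s)}\,dr=2\int_0^\infty e^{(\nu-3)r-\nu e^{2s}(e^{2r}-1)/2}\,dr.$$
For $\nu\ge2$, this function decreases strictly from a limit of at least $2$ to $0$. Let $s_0$ solve $\chi(s_0)=1$, and set
$$p_\nu:=1-\tfrac12\bar\Phi(2)\,\mathbb P(\log S\le s_0).\tag{5}$$
For example, $p_4\approx0.998$.

**Proposition 6** *In the Student-t case with nonsingular correlation matrix, $-\nabla^2\Psi(z)\succeq\operatorname{Diag}\nabla\Psi(z)$ whenever $\Psi(z)\ge2p_\nu-1$.*

*Proof* Let $\Gamma$ be the distribution function of $\zeta$ and put $\tilde\Gamma(z)=\Gamma(e^z)$. Then $\Psi(z)=\int\tilde\Gamma(z+s\mathbf 1)\omega(s)\,ds$. By Gaussian decay, the first two derivatives of $\tilde\Gamma$ are bounded, so we may differentiate under the integral. Put
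$$H(s)=-\nabla^2\tilde\Gamma(z+s\mathbf 1),\qquad D(s)=\operatorname{Diag}\nabla\tilde\Gamma(z+s\mathbf 1).$$

We use two lower bounds on $H$. The symmetric matrix $H+D'$ has zero row sums and nonpositive off-diagonal entries. Hence $H\succeq-D'$ for all $s$.

Next, the hypothesis forces $\tilde\Gamma(z+s_0\mathbf 1)\ge\Phi(2)$, because otherwise $1-\Psi(z)>\bar\Phi(2)\mathbb P(\log S\le s_0)$. For $s\ge s_0$, the point $y=e^{z+s\mathbf 1}$ thus satisfies $y_i\ge\vartheta\ge2$, where $\vartheta=\Phi^{-1}(\Gamma(y))$. Proposition 5 and the chain rule give
$$H(s)\succeq\operatorname{Diag}(\vartheta y_i-1)\,D(s)\succeq3D(s).$$

Let $\Omega=\min\{1,\chi\}\,\omega$. Apply the first bound with weight $\Omega$, and the second with weight $\omega-\Omega$, which vanishes for $s\le s_0$. Integration by parts yields
$$-\nabla^2\Psi(z)\succeq\int\big[\Omega'+3(\omega-\Omega)\big]D\,ds.$$
For $s>s_0$ we have $\Omega'=3\Omega-2\omega$, so the bracket equals $\omega$. For $s<s_0$ it equals $\omega'$. At $s_0$, we have $\omega=(\chi\omega)'=\chi'\omega+\omega'\le\omega'$. Since $\omega'/\omega$ is decreasing, $\omega'\ge\omega$ for all $s<s_0$. The integral therefore dominates $\int\omega D\,ds=\operatorname{Diag}\nabla\Psi(z)$. □

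### 4.2 Checking the Assumptions

**Lemma 7** *Condition B.1 holds with $a=t$ in the Gaussian case. It holds with $a=1$ in the Student-t case if $p\ge p_\nu$.*

*Proof* Suppose first that the correlation matrix is nonsingular. By Propositions 5 and 6,
$$-\nabla^2\Psi\succeq b\operatorname{Diag}\nabla\Psi\quad\text{on }\{\Psi\ge q\}.$$
Here $q\in\{p,2p-1\}$, with $b=\Phi^{-1}(q)>0$ in the Gaussian case and $b=1$ in the Student-t case.

Let $\Psi(z^0),\Psi(z^1)\ge q$, and let $z^\theta$ be the $b$-mean of these points. We claim that
$$\Psi(z^\theta)\ge(1-\theta)\Psi(z^0)+\theta\Psi(z^1).\tag{6}$$
Let $c\ge0$ be minimal such that $\Psi(z^\theta+c\mathbf 1)\ge q$ for all $\theta\in[0,1]$. Since $(z_i^\theta)''=b\,((z_i^\theta)')^2$, the function $\theta\mapsto\Psi(z^\theta+c\mathbf 1)$ is concave. If $c>0$, its endpoint values exceed $q$, and so does its minimum. This contradicts the minimality of $c$. Hence $c=0$, and (6) follows.

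If there are paired rows, replace the correlation matrix $\Sigma$ by $(1-1/k)\Sigma+I/k$. The corresponding functions converge pointwise to $\Psi$. For $c>0$ we have $\Psi(z^j+c\mathbf 1)>q$, so (6) applies to these shifted points for large $k$. Let $k\to\infty$ and then $c\downarrow0$.

For $q=2p-1$, inequality (6) and monotonicity give midpoint concavity. For $q=p$, differentiating (6) at $\theta=0$ gives (1). □

By (6) and monotonicity, $F$ is concave on $\{F\ge p\}$. Let $v_0$ be the optimal value of (P). Mixing an optimal solution with $x^0$ gives
$$0\le v_\varepsilon-v_0\le\frac{\varepsilon\alpha}{F(h(x^0))-p}\,(f(x^0)-v_0).$$
For a fixed strictly feasible start, an $\varepsilon$-solution is therefore within $O(\varepsilon)$ of the global optimal value.

**Theorem 8** (Gaussian complexity) *Suppose that Assumption 1 holds in the Gaussian case, so that $t=\Phi^{-1}(p)$. Set*
$$u=\sqrt{2\log\frac{50m^2}{\sigma^2\varepsilon}},\qquad Y=t+u,\qquad \ell=\frac Y\sigma,\qquad \eta=\frac{m\phi(Y)}\sigma,\qquad \delta=2\eta.$$
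*Then all iterates of Algorithm 1 are feasible, and it returns an $\varepsilon$-solution after*
$$N=\Big\lceil\frac2\sigma\Big(1+\frac ut\Big)\log\frac1\varepsilon\Big\rceil$$
*oracle calls. The required precision satisfies $\log(1/\eta)=O(\log(m/(\sigma\varepsilon\alpha)))$.*

*Proof* We have $t\ge0.84$, $u\ge3.2$ and $W=u$. Lemma 7 gives B.1 with $a=t$. The bound $|w|\phi(w)\le Y\phi(w)+Y\phi(Y)$ holds for all $w$. It implies
$$|q_i'|\le\frac Y\sigma\Big(q_i+\frac{\phi(Y)}\sigma\Big),$$
which gives B.2. Condition B.3 follows from $\bar\Phi(Y)\le\phi(Y)$.

For B.4, use $\phi(Y)=\phi(t)e^{-tu-u^2/2}$ and Mills' bound $\phi(t)/t\le(1+t^{-2})\alpha\le2.5\alpha$. In our range, $(t+u)(u+4)e^{-tu}$ decreases in both variables and is at most $2.5$. Hence
$$\begin{aligned}
\frac{m\delta}t\big[L(u+4)+3e^{tu}\big]&=\frac{2m^2\phi(t)e^{-u^2/2}}{\sigma t}\Big[\frac{2(t+u)(u+4)e^{-tu}}\sigma+3\Big]\\
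&\le\frac{40m^2\alpha}{\sigma^2}e^{-u^2/2}\le\varepsilon\alpha.
\end{aligned}$$
Proposition 3 applies with $1/\lambda=2(t+u)/(\sigma t)$. The bound on $\eta$ follows from $t^2\le2\log(1/\alpha)$. □

The bound on $N$ improves as $p$ increases. For fixed $m$, $\sigma$ and $\varepsilon$, the expression inside the ceiling tends to $2\sigma^{-1}\log(1/\varepsilon)$ as $p\to1$.

**Theorem 9** (Student-t complexity) *Suppose that Assumption 1 holds in the Student-t case and that $p\ge p_\nu$, with $p_\nu$ given by (5). For suitable parameters, all iterates of Algorithm 1 are feasible, and it returns an $\varepsilon$-solution after*
$$O_\nu\Big(\frac1\sigma\log\frac m{\sigma\varepsilon\alpha}\,\log\frac1\varepsilon\Big)$$
*oracle calls. The required precision satisfies $\log(1/\eta)=O_\nu(\log(m/(\sigma\varepsilon\alpha)))$.*

*Proof* Since $\nu\ge2$, there is $C=C(\nu)\ge1$ with $\rho(y)\le Cy^{-3}$ for $y>0$. For a large constant $C_1=C_1(\nu)$, set
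$$Y=\frac{C_1m^2}{\sigma^2\varepsilon\alpha},\qquad\delta=\frac{2Cm}{\sigma Y^2},\qquad\eta=\frac\delta{2Y},\qquad\Lambda=4\log\frac1\delta,\qquad\ell=1+\frac\Lambda\sigma.$$
Then $Y>t\ge1$ and $\Lambda\ge4$. Lemma 7 gives B.1 with $a=1$, and B.3 follows from the bound on $\rho$. We have $e^W\le Y$ and $\Lambda\le8\log Y$. The left side of B.4 is thus at most an absolute constant times $m\delta Y/\sigma=2C\varepsilon\alpha/C_1$. So B.4 holds for large $C_1$.

It remains to check B.2. Put $R=Se^r$ and $w=(R-\bar\zeta_i)/\sigma_i$, so that $\tilde q_i(r)=\mathbb E[1_{B_i(y)}R\phi(w)/\sigma_i]$. Differentiate, and use $R|w|\le\Lambda+4\delta e^{R|w|/4}$. This gives
$$|\tilde q_i'|\le\ell\,\tilde q_i+\frac{4\delta}\sigma\,\mathbb E\big[Re^{R|w|/4}\phi(w)/\sigma_i\big].$$
Condition on $S$. By Bayes' formula, the last expectation becomes $R\phi(R)\,\mathbb E[e^{R|V|/4}]$. Here $V\sim N(\sigma_iR,1-\sigma_i^2)$ has the law of $(\zeta_i-\bar\zeta_i)/\sigma_i$ given $\zeta_i=R$. This quantity is at most $2R\phi(R)e^{9R^2/32}\le1$. Since $4/\sigma\le\ell$, condition B.2 follows. Proposition 3 now applies with $1/\lambda=2\ell$. □

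### 4.3 A Lower Bound

We consider deterministic methods that know $X,f,h,x^0,p,\varepsilon,\sigma,\eta$ and the marginals. They learn about the correlations only through the oracle of Definition 1. Algorithm 1 is such a method.

**Theorem 10** *Let $p\in[0.8,1)$, $\varepsilon\in(0,1/4]$, $\sigma\in(0,1]$ and $0<\eta\le\varepsilon\alpha$. Put $\Lambda=\log(8/(\sigma\eta)^2)$, and let $n$ be an integer with*
$$\frac{40\varepsilon}\sigma<n\le\frac1{144\,\sigma\Lambda}.$$
*There are a box $X\subset\mathbb R^n$, a point $x^0$, and linear $f$ and $h$ with $m=n\lceil6\Lambda\rceil\le1/\sigma$ rows, for which the following holds. Every deterministic method making at most $n/2-1$ calls fails to return an $\varepsilon$-solution for some Gaussian law satisfying Assumption 1 and some $\eta$-oracle.*

*Proof* *The instances.* Put $B=\sqrt{6\Lambda}\ge2$, $K=\lceil6\Lambda\rceil$ and $\beta=2e^{-\Lambda}=(\sigma\eta/2)^2$. Take
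$$X=[0,B]^n,\qquad x^0=B\mathbf 1,\qquad f(x)=\frac1n\sum_kx_k,\qquad h_{kj}(x)=x_k\quad(k\le n,\ j\le K).$$
A permutation $\pi$ assigns a level $\pi(k)\in\{1,\dots,n\}$ to each block $k$. With independent standard normal variables $Z,V_j,Z_{kj}$, define
$$\xi_{kj}=\sqrt{1-\sigma^2-\theta_k^2}\;Z+\theta_kV_j+\sigma Z_{kj},\qquad\theta_k=6\sigma B\,\pi(k)\le\frac1{4B}.$$
The variances are $1$, and the covariance matrix dominates $\sigma^2I$.

Let $\mathcal E$ be the event that $|Z|\le B$, all $|Z_{kj}|\le B$, and $\max_jV_j\ge1$. Then
$$\mathbb P(\mathcal E^c)\le(m+1)e^{-3\Lambda}+\Phi(1)^K\le\beta.$$
Likewise $m\bar\Phi(B)\le\beta\le\varepsilon\alpha/2$, so A.4 holds.

Write $T_k=\max_j\xi_{kj}$. On $[0,1/(4B)]$, the coefficient of $Z$ is a $1/(2B)$-Lipschitz function of $\theta$. Therefore, on $\mathcal E$, whenever $\pi(k)>\pi(k')$,
$$T_k-T_{k'}\ge\tfrac12(\theta_k-\theta_{k'})-2\sigma B\ge\sigma B\,(\pi(k)-\pi(k')).\tag{7}$$

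*The oracle.* At a query $x$, choose an unassigned block $k^*$ with the smallest $x_k$, and give it the highest unused level. Return the value and gradient at $h(x)$ of $F^\circ$, the distribution function that retains only the assigned blocks.

This answer is admissible for every completion of $\pi$. To see this, fix a row $i$ and let $D(s)=(F^\circ-F)(h(x)+se_i)$. For $0\le s\le\sigma$, inequality (7) shows that on $\mathcal E$ the rows of block $k^*$ imply all unassigned rows. Hence $0\le D(s)\le\beta\le\eta$. Conditioning on everything except the private noise of row $i$ gives $|D''|\le2\sup|\phi'|/\sigma^2\le1/(2\sigma^2)$. With $s=\sigma\sqrt\beta$, Taylor's formula yields
$$|D'(0)|\le\frac\beta s+\frac s{4\sigma^2}\le\eta.$$

*The output.* Let $x$ be the returned point, and treat it as one more query, with selected block $k^*$. The set $U$ of unassigned blocks has at least $n/2$ elements, and $\pi(k^*)=|U|+1$. Complete $\pi$ arbitrarily. If $x$ is infeasible, we are done.

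Otherwise, obtain $x'$ by lowering each $x_k$, $k\in U$, by $\sigma B(\pi(k^*)-\pi(k))$. By (7),
$$1-F(h(x'))\le\alpha+\beta<\tfrac12,\qquad f(x')\le f(x)-\sigma Bn/8.$$
In particular $x'\ge0$, so $x''=\min\{x'+8\varepsilon\mathbf 1,B\mathbf 1\}\in X$.

Gaussian isoperimetry [19] gives $\Phi^{-1}(F(y+c\mathbf 1))\ge\Phi^{-1}(F(y))+c$ for $c\ge0$. Since $\phi/\bar\Phi\ge1/2$ on $[0,\infty)$, it follows that
$$1-F(h(x''))\le(\alpha+\beta)e^{-4\varepsilon}+\beta\le(1-2\varepsilon)\alpha+2\beta\le(1-\varepsilon)\alpha.$$
Thus $v_\varepsilon\le f(x'')$, and
$$f(x)-v_\varepsilon\ge\sigma Bn/8-8\varepsilon>\varepsilon B\ge\varepsilon(f(x^0)-v_\varepsilon).$$
So $x$ is not an $\varepsilon$-solution. □

To compare the bounds, take for $\eta$ the precision that Theorem 8 requires for $\lfloor1/\sigma\rfloor$ rows. It is at most $\varepsilon\alpha$ and also suffices for fewer rows. Then $\Lambda=O(\log(1/(\sigma\varepsilon\alpha)))$. Whenever $\varepsilon\Lambda$ and $\sigma\Lambda$ are below a small absolute constant, Theorem 10 forces $\Omega(1/(\sigma\Lambda))$ calls. On the same instances, Theorem 8 uses $O(\Lambda^{3/2}/\sigma)$ calls.

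## 5 Conclusion

With a suitable inner mapping, linearizing the outer function of a joint chance constraint gives a feasible method with a global linear rate. The reason is that the distribution function lies, up to small errors, between two separable exponential models built from one gradient. For Gaussian laws satisfying Assumption 1, the number of calls is governed by $\sigma^{-1}$ and grows only like $\sqrt{\log m}$ with the number of rows. In the regime of Theorem 10, this is optimal up to logarithms.

The bounds count oracle calls and exclude the cost of each call and of the convex master problems. They concern Algorithm 1, which we have not tested numerically, and give no rate for the copula method of [1] itself. The lower bound does not cover randomized methods or methods that use the correlation matrix directly. The Student-t case below $p_\nu$ remains open.
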